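\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\xhdr}[1]{\paragraph{#1}}

\title{On When Perceived Harm Is Minimized by a Uniform Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A policy that spreads $r$ units of expected harm over $n$ people can be judged by the sum of their perceived probabilities $w(p_i)$, where $w$ is an inverse S-shaped probability weighting function. Heidari, Barocas, Kleinberg and Levy proved that a minimizing policy gives the same probability to everyone it puts at risk, with at most one exception. We determine when the exception occurs. Our result holds under a curvature condition met by all inverse S-shaped Prelec functions and all asymmetric inverse S-shaped linear-in-log-odds functions. For these functions, every minimizer is a uniform lottery over part of the population whenever $r$ is an integer, and this holds for all $n$ and all real $r$ if and only if $w(1/2)\le 1/2$. When $w(1/2)>1/2$, the exception occurs on finitely many intervals of $r$, one for each integer $k\geq1$ with $w(k/(k+1))>k/(k+1)$. We also determine the size of the optimal lottery, which corrects a conjecture of Heidari et al. For large totals we obtain related results on priorities of bounded ratio and on the allocation of benefits.
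\end{abstract}

\section{Introduction}

A government that fills a quota of conscripts, or chooses a site for a hazardous facility, decides how a risk will be shared. Often the expected number of people harmed is the same under every option, so expected cost gives no reason to prefer one of them. Heidari, Barocas, Kleinberg and Levy~\cite{HBKL} proposed that preferences among such options can be understood through \emph{probability weighting}, the tendency to treat small chances as larger than they are and large chances as smaller.

\xhdr{Comparing distributions of risk}
In their model, a policy harms person $i$ with probability $p_i$, the total $\sum_i p_i=r$ is fixed, and the perceived harm is $\sum_i w(p_i)$. Their main theorem says that a minimizer has the form
\[
(\delta,p,\dots,p,0,\dots,0).
\]
A group of people share a probability $p$, and one further person may carry a smaller probability $\delta$, which we call a \emph{remainder}. The theorem does not say whether the remainder is present, or how large the group is. Heidari et al.\ settled both questions for $r=1$ and Prelec's one-parameter weighting function. For other totals they saw no remainder in simulations, and they conjectured that the group has $\lfloor cr\rfloor$ members for a constant $c$.

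\xhdr{A stylized example}
The remainder can really occur. Take the Prelec function $w(p)=\exp(-\frac12\sqrt{-\ln p})$ and $r=1.001$. The best uniform lottery is $(0.5005,0.5005)$, with perceived harm about $1.32$. The allocation $(0.001,1)$ has perceived harm about $1.27$, so no uniform lottery is optimal.

In this example the remainder cannot be handed to the other person at risk, whose probability would then exceed one. We prove that, for the two weighting families named in the abstract, this is the \emph{only} situation in which an optimal policy has a remainder. In particular, there is no remainder when $r$ is an integer. We then find exactly which totals produce one, up to finitely many endpoints, and we identify the optimal lottery for all other totals.

\xhdr{An interpretive analysis}
Like the model itself, these results describe which policies look attractive under probability weighting, and they carry no recommendation. Their use is to turn a qualitative prediction into a numerical one that can be compared with observed policies.

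\xhdr{Plan for the remainder of the paper}
Section~\ref{sec:pw} summarizes the results and earlier work, and Section~\ref{sec:model} gives the definitions. Section~\ref{sec:harm} proves the main theorem, which concerns harms. Section~\ref{sec:benefit} treats benefits, and Section~\ref{sec:conclusion} lists open questions. Deferred proofs are in Section~\ref{sec:proofs}.

\section{Probability Weighting}\label{sec:pw}

\xhdr{Two families of weighting functions}
For $0<\alpha<1$ and $\beta>0$, the \emph{Prelec} function~\cite{Prelec} and the \emph{linear-in-log-odds} function~\cite{GE,GW} are, respectively,
\begin{equation}\label{eq:families}
w(p)=\exp\bigl(-\beta(-\ln p)^{\alpha}\bigr),
\qquad
w(p)=\frac{p^{\alpha}}{p^{\alpha}+\beta(1-p)^{\alpha}} .
\end{equation}
These parameter ranges apply throughout. Two probabilities govern the optimal policy. One is the interior fixed point $\phi$ of $w$. The other is the point $\tau$ that minimizes $w(p)/p$, the perceived harm per unit of actual harm.

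\xhdr{Implications of probability weighting}
Table~\ref{tab:summary} summarizes the main theorem. The condition $w(1/2)\le1/2$, or equivalently $\phi\le1/2$, has a familiar meaning. Prelec~\cite{Prelec} lists a fixed point near $1/3$ among the empirical regularities of weighting functions. Within our class, a fixed point of at most $1/2$ is exactly what makes uniform lotteries optimal for every total.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Condition & Form of every minimizer\\ \hline
$r$ is an integer, or $r\le1$, or $r\ge\phi/(1-\phi)$ & uniform lottery\\ \hline
$w(1/2)\le 1/2$, any $r$ & uniform lottery\\ \hline
$k<r<\rho_k$, for an integer $1\le k<\phi/(1-\phi)$ & $k$ equal shares and a remainder\\ \hline
$\rho_k<r\le k+1$, for the same $k$ & uniform lottery\\ \hline
\end{tabular}
\caption{Perceived harm minimizers for $0<r<n$ and a regular $w$, as defined in Section~\ref{sec:model}. The thresholds satisfy $k<\rho_k\le(k+1)\phi$. An optimal lottery covers $r/\tau$ people, rounded up or down and capped at $n$.}
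\label{tab:summary}
\end{table}

\xhdr{Prior work on probability weighting and S-shaped allocation}
The model and the starting point of our analysis are from~\cite{HBKL}. The same optimization problem arises when output is divided among identical plants. Ginsberg~\cite{Ginsberg} and Baumol and Fischer~\cite{BF} studied that setting, and the idea of rounding total output divided by efficient scale comes from this literature. Our Lemma~\ref{lem:lottery} is an instance of that idea. Bobtcheff, Gollier and Zeckhauser~\cite{BGZ} show that optimal shares under S-shaped returns can be discontinuous and non-monotone in the budget. A\u{g}ral\i{} and Geunes~\cite{AG} and Srivastava and Bullo~\cite{SB} give algorithms for such problems.

The closest exact solution we know is due to Fravel, Hildebrand and Travis~\cite{FHT}. They reduce the problem to three explicit candidates when the function is point-symmetric about its inflection point. The symmetry lets them move an unequal pair of shares without changing the objective. No Prelec function has this symmetry, and a linear-in-log-odds function has it only when $\beta=1$. Our main new ingredient, Lemma~\ref{lem:two}, is an inequality that needs no symmetry. Its proof uses Descartes' rule of signs, and the convexity comparisons that we combine with it are in the style of the half convex function theorem~\cite{CB}.

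\section{Behavioral Model}\label{sec:model}

Fix a population size $n$ and a total $0<r<n$. Following~\cite{HBKL}, we optimize
\begin{equation}\label{eq:problem}
\sum_{i=1}^n w(p_i)\qquad\text{subject to}\qquad p\in[0,1]^n,\quad \sum_{i=1}^n p_i=r .
\end{equation}
We minimize for harms and maximize for benefits. Allocations that differ by a permutation are identified, and for harms we call the objective the \emph{cost}.

We call a continuous $w$ with $w(0)=0$ and $w(1)=1$ \emph{inverse S-shaped} if $w'$ is continuous and positive on $(0,1)$, tends to $\infty$ at both endpoints, and, for some $\ell\in(0,1)$, strictly decreases on $(0,\ell]$ and strictly increases on $[\ell,1)$.

For such a $w$, put $A(p)=w(p)/p$. The function $pw'(p)-w(p)$ is negative on $(0,\ell]$ and increases strictly to $\infty$ on $[\ell,1)$. Hence there is a $\tau\in(\ell,1)$ such that $A$ strictly decreases on $(0,\tau]$ and strictly increases on $[\tau,1]$. Since $A(0+)=\infty$ and $A(1)=1$, there is a unique $\phi\in(0,\tau)$ with $w(p)>p$ on $(0,\phi)$ and $w(p)<p$ on $(\phi,1)$. We write
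\[
\kappa=\frac{\phi}{1-\phi},\qquad\text{so that}\qquad k<\kappa\iff w\Bigl(\frac{k}{k+1}\Bigr)>\frac{k}{k+1}\qquad(k>0).
\]

\xhdr{Lotteries and remainders}
For an integer $k$ with $r\le k\le n$, the \emph{uniform lottery} $U_k$ gives probability $r/k$ to $k$ people and zero to the others. A \emph{remainder allocation of order $k\ge1$} gives $p$ to $k$ people, $\delta$ to one person and zero to the others, where $0<\delta<\ell\le p$. Theorem~1 of~\cite{HBKL} states that \emph{every minimizer has at most one coordinate in $(0,\ell)$, and its coordinates in $[\ell,1]$ are all equal}. Thus every minimizer is a uniform lottery or a remainder allocation.

\xhdr{Regular weighting functions}
For $\theta\in[0,1]$, define a decreasing bijection $\Psi=\Psi_\theta:[0,\infty)\to(0,1]$ by
\[
\Psi_0(z)=e^{-z},\qquad \Psi_\theta(z)=(1+\theta z)^{-1/\theta}\quad(\theta>0).
\]
So $z$ is $-\ln p$ when $\theta=0$, and it is the odds against the event when $\theta=1$. We call an inverse S-shaped $w$ \emph{regular} if, for some $\theta\in[0,1]$, the function $f=\Psi^{-1}\circ w\circ\Psi$ is twice continuously differentiable on $(0,\infty)$ and its relative curvature
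\[
C_f(z)=-\frac{zf''(z)}{f'(z)}
\]
is positive and nondecreasing. If $\theta=1$, we also require $w(1/2)\ne1/2$.

The families in~\eqref{eq:families} have $f(z)=\beta z^\alpha$, with $\theta=0$ and $\theta=1$ respectively, so $C_f=1-\alpha$. They are inverse S-shaped: $w'$ tends to $\infty$ at both ends, and the derivative of $\ln w'(\Psi(z))$ has the sign of, respectively,
\[
-(1-\alpha)-\alpha\beta z^\alpha+z,\qquad
-(1-\alpha)-(1+\alpha)\beta z^\alpha+(1+\alpha)z+(1-\alpha)\beta z^{1+\alpha}.
\]
Each expression has exactly one positive zero by the rule of signs, recalled in Section~\ref{sec:power}. Hence every Prelec function is regular, and so is every linear-in-log-odds function with $\beta\ne1$. In the excluded symmetric case, all allocations $(\delta,1-\delta)$ have equal cost.

\section{Perceived Harm Minimizing Allocations}\label{sec:harm}

We use three lemmas, all proved in Section~\ref{sec:proofs}. The first compares uniform lotteries with one another.

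\begin{lemma}\label{lem:lottery}
Let $w$ be inverse S-shaped. Put $r_0=0$, and $r_k=k$ for integers $1\le k<\kappa$. For integers $k\ge\kappa$, the equation
\[
k\,w(x/k)=(k+1)\,w\bigl(x/(k+1)\bigr)
\]
has a unique solution $x=r_k$ in $(0,k]$. Moreover, for every integer $k\ge1$:
\begin{enumerate}
\item We have $k\tau<r_k<(k+1)\tau$. If $w$ is real analytic near $\tau$, then $r_k=(k+\frac12)\tau+o(1)$ as $k\to\infty$.
\item If $r_{k-1}<r<r_k$, the unique cheapest uniform lottery is $U_{\min\{k,n\}}$. The same holds at $r=r_k$, except that $U_{k+1}$ ties with $U_k$ when $\kappa\le k<n$.
\end{enumerate}
\end{lemma}

The second lemma is an inequality about $\Psi$ alone.

\begin{lemma}\label{lem:power}
Let $\theta\in[0,1]$, let $k\ge1$ be real, and put $h=\Psi^{-1}(k/(k+1))$. Suppose that $x>h>y>0$ and $\Psi(x)+k\Psi(y)=k$. Then for every $\gamma\in(0,1)$,
\[
\Psi\bigl(h(x/h)^\gamma\bigr)+k\,\Psi\bigl(h(y/h)^\gamma\bigr)\ge k ,
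\]
and the inequality is strict unless $\theta=k=1$.
\end{lemma}

It leads to the key comparison. If a remainder can be absorbed by the other people at risk, then either absorbing it or raising it to an equal share is an improvement.

\begin{lemma}\label{lem:two}
Let $w$ be regular, let $k\ge1$ be real, and suppose that $0<\delta<p$ and $r=\delta+kp\le k$. Then
\[
w(\delta)+k\,w(p)>\min\Bigl\{k\,w\Bigl(\frac rk\Bigr),\ (k+1)\,w\Bigl(\frac r{k+1}\Bigr)\Bigr\}.
\]
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $w$ be regular. For each integer $k$ with $1\le k<\kappa$ there is a threshold $\rho_k\in(k,(k+1)\phi]$, depending only on $w$ and $k$, such that the following hold for all $0<r<n$.
\begin{enumerate}
\item If $r$ lies in none of the intervals $(k,\rho_k]$, the minimizers of~\eqref{eq:problem} are exactly the cheapest uniform lotteries given by Lemma~\ref{lem:lottery}. Each covers $\min\{n,\lfloor r/\tau\rfloor\}$ or $\min\{n,\lceil r/\tau\rceil\}$ people.
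\item If $k<r<\rho_k$, every minimizer is a remainder allocation of order $k$. If $r=\rho_k$, then $U_{k+1}$ is a minimizer.
\end{enumerate}
In particular, every minimizer is a uniform lottery if $r$ is an integer, if $r\le1$, or if $r\ge\kappa$. Every minimizer is a uniform lottery for all $n$ and $r$ if and only if $w(1/2)\le1/2$.
\end{theorem}

\begin{proof}
We first show that if a remainder allocation of order $k$ is a minimizer, then
\begin{equation}\label{eq:window}
k<r<(k+1)\phi .
\end{equation}
Let its probabilities be $\delta$ and $p$, and note that $n\ge k+1$. If $r\le k$, then $U_k$ and $U_{k+1}$ are both feasible, and one of them is strictly cheaper by Lemma~\ref{lem:two}. So $r>k$.

Put $m=r/(k+1)$, so that $\delta<m<1$ and $p=m+(m-\delta)/k$. Suppose that $m\ge\phi$. The real number $k'=m/(1-m)$ exceeds $k$, because $r>k$. It also satisfies $k'=(k'+1)m\ge(k'+1)w(m)$. Apply Lemma~\ref{lem:two} with $k'$ in place of both $k$ and $r$. It gives
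\begin{equation}\label{eq:jensen}
w(x)+k'\,w\Bigl(m+\frac{m-x}{k'}\Bigr)>(k'+1)\,w(m)\qquad\text{for all }0<x<m .
\end{equation}
If $m<\ell$, this would contradict concavity for $x$ close to $m$. Hence $w$ is convex on $[m,1]$. Taking $x=\delta$ in~\eqref{eq:jensen}, and then using convexity and $k<k'$, we get
\[
w(m)-w(\delta)<k'\Bigl[w\Bigl(m+\frac{m-\delta}{k'}\Bigr)-w(m)\Bigr]\le k\,[w(p)-w(m)] .
\]
So $U_{k+1}$ is strictly cheaper, a contradiction. This proves~\eqref{eq:window}. It follows that $k=\lfloor r\rfloor$, that $k<\kappa$, and that $r<(\kappa+1)\phi=\kappa$.

Next we define the thresholds. Fix an integer $1\le k<\kappa$. Let $I$ be the set of $m\in(k/(k+1),1)$ for which $(m,\dots,m)$ is a minimizer with population $k+1$ and total $(k+1)m$. For these totals $U_{k+1}$ is the only feasible uniform lottery, so~\eqref{eq:window} gives $[\phi,1)\subseteq I$. On the other hand, $k<(k+1)w(k/(k+1))$. By continuity, $(r-k,1,\dots,1)$ is cheaper than $U_{k+1}$ for all $r$ slightly above $k$. Therefore
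\[
m_0=\inf I\in\Bigl(\frac k{k+1},\phi\Bigr],\qquad\text{and we set}\qquad\rho_k=(k+1)m_0 .
\]
We have $m_0\in I$. Indeed, an allocation cheaper than $(m_0,\dots,m_0)$ has a coordinate below one, and raising that coordinate would exclude from $I$ every $m$ slightly above $m_0$. Since a minimizer has at most one coordinate in $(0,\ell)$, it follows that $m_0\ge\ell$.

Consider a remainder allocation of order $k$ with total $(k+1)m>\rho_k$. For $s\in[m_0,m]$, put
\[
p(s)=s+\frac{s-\delta}{k},\qquad \Delta(s)=w(\delta)+k\,w(p(s))-(k+1)\,w(s).
\]
Since $\delta<\ell\le m_0$, we have $\ell\le s<p(s)\le p$. Thus $\Delta'(s)=(k+1)[w'(p(s))-w'(s)]>0$ on $(m_0,m)$. Also $\Delta(m_0)\ge0$, because $m_0\in I$. So $\Delta(m)>0$, and the allocation costs more than $U_{k+1}$. Together with~\eqref{eq:window} and Lemma~\ref{lem:lottery}, this proves part~1.

Finally, let $k<r\le\rho_k$. By~\eqref{eq:window}, a minimizer is either a remainder allocation of order $k$ or some $U_j$ with $j\ge k+1$. The cost of $U_j$ is $rA(r/j)$, and $r/(k+1)\le\phi<\tau$, so $U_{k+1}$ is the cheapest of these lotteries. If $r<\rho_k$, then $U_{k+1}$ can be improved within its own support. If $r=\rho_k$, no remainder allocation of order $k$ improves on it. This proves part~2.

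The intervals $(k,\rho_k]$ lie in $(1,\kappa)$ and contain no integer. There are no such intervals exactly when $\kappa\le1$, that is, when $w(1/2)\le1/2$.
\end{proof}

For the Prelec family the constants have closed forms.

\begin{corollary}\label{cor:prelec}
Let $w$ be a Prelec function, and put $c=\exp\bigl((\alpha\beta)^{1/(1-\alpha)}\bigr)$. If $r$ is an integer or $\beta\ge(\ln2)^{1-\alpha}$, every minimizer is a uniform lottery over $\min\{n,\lfloor cr\rfloor\}$ or $\min\{n,\lceil cr\rceil\}$ people. If $\beta<(\ln2)^{1-\alpha}$, every minimizer has a remainder for all $r$ slightly above $1$.
\end{corollary}

\begin{proof}
With $z=-\ln p$ we have $\ln A(p)=z-\beta z^\alpha$, which is minimized at $z=(\alpha\beta)^{1/(1-\alpha)}$. So $c=1/\tau$. The condition $w(1/2)\le1/2$ is equivalent to $\beta(\ln2)^\alpha\ge\ln2$.
\end{proof}

This corrects the conjecture of~\cite{HBKL} that the group at risk has size $\lfloor cr\rfloor$. When $n$ does not bind, the size divided by $r$ tends to $1/\tau$, so no other constant is possible. The constant $(\alpha\beta)^{1/(1-\alpha)}$ stated in~\cite{HBKL} is the logarithm of this one. Even with $c=1/\tau$, the floor gives the wrong size on the interval $(r_k,(k+1)\tau)$ for every large $k$. By Lemma~\ref{lem:lottery}, the correct rule is asymptotically to round $cr$ to the nearest integer.

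The number of exceptional intervals can be large. For $\alpha=0.9$ and $\beta=0.5$ we have $\phi=e^{-1/1024}$, and there are $1023$ of them. A simulation over integer totals would meet none.

\subsection{Heterogeneous Priorities}

Suppose now that the cost is $\sum_i t_iw(p_i)$ for positive priorities $t_i$. Proposition~1 of~\cite{HBKL} again allows one person a probability in $(0,\ell)$. We show that this person disappears for large totals, even if $w$ is not regular.

\begin{proposition}\label{prop:priorities}
For every inverse S-shaped $w$ and every $T\ge1$ there is a constant $R(w,T)$ with the following property. If $R(w,T)\le r<n$ and $\max_it_i\le T\min_it_i$, then no minimizer of $\sum_it_iw(p_i)$ under the constraints of~\eqref{eq:problem} has a coordinate in $(0,\ell)$.
\end{proposition}

The proof is in Section~\ref{sec:proofs}. The dependence on $T$ is necessary. If $r=n-1+\ell/2$, everyone has probability at least $\ell/2$, and a person of sufficiently high priority receives less than $\ell$.

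\subsection{Examples and Discussion}

We return to two of the examples in~\cite{HBKL}.

\xhdr{Environmental pollutants}
In the first, three expected deaths can be concentrated on a household, spread over a community, or spread over a city. The total is an integer, so a uniform lottery is optimal for every Prelec function. When $\beta=1$, the inequality $\ln\alpha<\alpha-1$ gives $c<e^{1/e}<1.45$. The optimal group therefore has fewer than $1.45r+1$ members, whatever the value of $\alpha$. For $\alpha=1/2$ it consists of four people, each at risk with probability $3/4$. The intermediate policy that the model favors is thus much closer to the household than to a community.

\xhdr{The executioner's conscience}
In the second, one unit of responsibility is shared by chance between two people. Take $r=1$, $n\ge3$ and a regular $w$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:lottery}, an even split between two people is the unique minimizer exactly when $2w(1/2)<\min\{1,3w(1/3)\}$. For Prelec functions this condition is
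\[
(\ln2)^{1-\alpha}<\beta<\frac{\ln(3/2)}{(\ln3)^\alpha-(\ln2)^\alpha}.
\]
The range always contains $\beta=1$, the case covered by Theorem~2 of~\cite{HBKL}.

\section{Perceived Benefit Maximizing Allocations}\label{sec:benefit}

Theorem~3 of~\cite{HBKL} shows that a maximizer has up to three tiers: people who are sure of the benefit, people in a lottery, and one person in between. Their Proposition~2 shows that the total needed for anyone to be sure is of order $n$. We give conditions that remove the middle tier, and we locate this threshold up to $o(1)$.

For an integer $k$ with $n-r\le k\le n$, the \emph{two-tier allocation} $V_k$ gives probability one to $n-k$ people and $1-(n-r)/k$ to the rest. Let $q\in(0,\ell)$ be the unique solution of
\[
(1-q)\,w'(q)=1-w(q).
\]

\begin{theorem}\label{thm:benefit}
Let $w$ be inverse S-shaped and $0<r<n$. In each of the following two cases, every maximizer of~\eqref{eq:problem} is a two-tier allocation $V_k$, where $k$ is $(n-r)/(1-q)$ rounded up or down and capped at $n$:
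\begin{enumerate}
\item $w$ is linear in log odds with $\beta\ne1$, and either $r$ is an integer or $\beta<1$;
\item $n-r\ge R$, where $R$ is a constant depending only on $w$.
\end{enumerate}
Moreover, if $w$ is real analytic on $(0,1)$, as both families in~\eqref{eq:families} are, then for all large $n$ there is a threshold
\[
r_n^*=qn+\frac{1-q}{2}+o(1)
\]
such that $(r/n,\dots,r/n)$ is the unique maximizer when $r<r_n^*$, and every maximizer gives someone probability one when $r>r_n^*$.
\end{theorem}

\begin{proof}
The reflection $\tilde w(p)=1-w(1-p)$ is inverse S-shaped, with $\tilde\ell=1-\ell$ and $\tilde\tau=1-q$. This also shows that $q$ is well defined. Replacing each $p_i$ by $1-p_i$ turns the benefit problem into the harm problem for $\tilde w$ with total $n-r$, and it turns $V_k$ into $U_k$.

If $w$ is linear in log odds with parameters $(\alpha,\beta)$, then so is $\tilde w$, with parameters $(\alpha,1/\beta)$. We have $\tilde w(1/2)<1/2$ when $\beta<1$. So case~1 follows from Theorem~\ref{thm:main}. Case~2, with $R=R(\tilde w,1)$, follows from Proposition~\ref{prop:priorities} and Lemma~\ref{lem:lottery}.

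For the last claim, let $\tilde r_k$ be the breakpoints of Lemma~\ref{lem:lottery} for $\tilde w$, and put
\[
r_n^*=n-\tilde r_{n-1}=n-(n-\tfrac12)(1-q)+o(1).
\]
Take $n$ so large that $\tilde r_{n-1}>R$ and $n>1+R/\tilde\ell$. If $r<r_n^*$, then $n-r>\tilde r_{n-1}$, so the unique minimizer for $\tilde w$ is $U_n$. If $R\le n-r<\tilde r_{n-1}$, every minimizer is some $U_k$ with $k<n$. If $n-r<R$, a minimizer has at most $1+R/\tilde\ell<n$ positive coordinates. In the last two cases it has a zero coordinate, which corresponds to a certain benefit.
\end{proof}

Case~1 does not extend to Prelec functions.

\begin{proposition}\label{prop:limit}
Fix $n\ge2$ and $r=1$. For the Prelec function with $\beta=1$ and sufficiently small $\alpha$, no two-tier allocation is a maximizer.
\end{proposition}

The proof is in Section~\ref{sec:proofs}. It follows that $R$ must depend on $w$. By reflection, it also follows that regularity cannot be dropped from Theorem~\ref{thm:main}: an inverse S-shape alone permits a remainder at the integer total $n-1$, for any $n\ge2$.

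\subsection{Examples and Discussion}

\xhdr{Uniform lotteries}
For the Prelec function with $\alpha=1/2$ and $\beta=1$, we have $q\approx0.07$. In a large population, a single lottery open to everyone is therefore optimal until the supply covers about seven percent of the applicants.

\xhdr{Systems with discrete tiers}
Beyond that point the chance of winning the lottery stays at $q+O(1/k)$, where $k$ is the number of entrants, as long as $n-r\ge R$. Further supply goes to enlarging the guaranteed tier. For the hunting permits and marathon entries discussed in~\cite{HBKL}, the model thus predicts lottery odds that are nearly independent of supply.

\section{Conclusion and Future Directions}\label{sec:conclusion}

For regular weighting functions, an optimal allocation of harm has a remainder only when the other people at risk cannot absorb it. The fixed point of $w$ determines how many intervals of totals are affected. Outside those intervals, the minimizers are explicit uniform lotteries.

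Several questions remain. The thresholds $\rho_k$ are defined implicitly, and we have not shown that the remainder is unique when it occurs. We have not treated the weighting function of Tversky and Kahneman~\cite{TK}. Finally, the constants in Proposition~\ref{prop:priorities} and in case~2 of Theorem~\ref{thm:benefit} are not sharp. It would be useful to know exactly when a Prelec benefit allocation has a middle tier.

{\small
\begin{thebibliography}{99}
\bibitem{AG} S. A\u{g}ral\i{} and J. Geunes. Solving knapsack problems with S-curve return functions. \emph{European Journal of Operational Research}, 193(2):605--615, 2009.
\bibitem{BF} W. J. Baumol and D. Fischer. Cost-minimizing number of firms and determination of industry structure. \emph{Quarterly Journal of Economics}, 92(3), 1978.
\bibitem{BGZ} C. Bobtcheff, C. Gollier and R. Zeckhauser. Resource allocation when projects have ranges of increasing returns. \emph{Journal of Risk and Uncertainty}, 37(1):1--33, 2008.
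\bibitem{CB} V. C\^{\i}rtoaje and A. Baiesu. An extension of Jensen's discrete inequality to half convex functions. \emph{Journal of Inequalities and Applications}, 2011.
\bibitem{FHT} J. Fravel, R. Hildebrand and L. Travis. Continuous equality knapsack with probit-style objectives. arXiv:2211.02237, 2022.
\bibitem{Ginsberg} W. Ginsberg. The multiplant firm with increasing returns to scale. \emph{Journal of Economic Theory}, 9(3):283--292, 1974.
\bibitem{GE} W. M. Goldstein and H. J. Einhorn. Expression theory and the preference reversal phenomena. \emph{Psychological Review}, 94(2):236--254, 1987.
\bibitem{GW} R. Gonzalez and G. Wu. On the shape of the probability weighting function. \emph{Cognitive Psychology}, 38(1):129--166, 1999.
\bibitem{HBKL} H. Heidari, S. Barocas, J. Kleinberg and K. Levy. On modeling human perceptions of allocation policies with uncertain outcomes. arXiv:2103.05827, 2021.
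\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}, Part V. Springer, 1976.
\bibitem{Prelec} D. Prelec. The probability weighting function. \emph{Econometrica}, 66(3):497--527, 1998.
\bibitem{SB} V. Srivastava and F. Bullo. Knapsack problems with sigmoid utilities: approximation algorithms via hybrid optimization. \emph{European Journal of Operational Research}, 236(2):488--498, 2014.
\bibitem{TK} A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty}, 5(4):297--323, 1992.
\end{thebibliography}
}

\section{Remaining Proofs from the Main Text}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:lottery}}

\begin{proof}
The cost of $U_k$ is $rA(r/k)$. For $0<r\le k$, put $d_k(r)=A(r/k)-A(r/(k+1))$. This function is negative for $r\le k\tau$ and positive for $r\ge(k+1)\tau$. It is continuous and strictly increasing on $[k\tau,\min\{k,(k+1)\tau\}]$.

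If $(k+1)\tau\le k$, then $k>\kappa$, and $d_k$ is positive at the right end of this interval. Otherwise its value there is $1-A(k/(k+1))$, which has the sign of $k-\kappa$. So for $k\ge\kappa$, the function $d_k$ has a unique zero $r_k$. This zero lies in $(k\tau,(k+1)\tau)$, and $d_k$ is negative before it and positive after it. For $k<\kappa$, the function $d_k$ is negative on all of $(0,k]$, and $k\tau<r_k=k<(k+1)\phi<(k+1)\tau$.

Thus $U_k$ is cheaper than $U_{k+1}$ when $r<r_k$, and it is dearer or infeasible when $r>r_k$. At $r=r_k$, it is cheaper if $k<\kappa$ and ties otherwise. The $r_k$ are strictly increasing and unbounded, so part~2 follows.

If $w$ is analytic near $\tau$, then $A(p)-A(\tau)\sim C(p-\tau)^{2j}$ as $p\to\tau$, for some $C>0$ and some integer $j\ge1$. Write $r_k=(k+s_k)\tau$ with $0<s_k<1$. The points $r_k/k$ and $r_k/(k+1)$ are at distances $s_k\tau/k$ and $(1-s_k)\tau/(k+1)$ from $\tau$. For large $k$ the values of $A$ at these points are equal, so the ratio of the distances tends to one. Hence $s_k\to1/2$.
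\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}\label{sec:power}

We use Descartes' rule of signs for exponential sums~\cite{PS}. If $\lambda_1<\dots<\lambda_N$ and the real coefficients $c_i$ are not all zero, then the number of real zeros of $\sum_ic_ie^{\lambda_i\gamma}$, counted with multiplicity, is at most the number of sign changes in $c_1,\dots,c_N$.

\begin{proof}
Put $\xi=\ln(x/h)>0$ and $\eta=\ln(h/y)>0$. For all real $\gamma$, define
\[
F(\gamma)=\Psi(he^{\gamma\xi})+k\,\Psi(he^{-\gamma\eta}).
\]
Then
\[
F(-\infty)=1\le k,\qquad F(0)=F(1)=F(+\infty)=k .
\]
By Rolle's theorem, $F'$ has zeros $\gamma_1\in(0,1)$ and $\gamma_2\in(1,\infty)$. Apart from one degenerate case, we will show that $F'$ is positive on $(0,\gamma_1)$ and negative on $(\gamma_1,\gamma_2)$. This gives $F>k$ on $(0,1)$, as required.

With $D(z)=-z\Psi'(z)>0$, we have $F'(\gamma)=k\eta D(he^{-\gamma\eta})-\xi D(he^{\gamma\xi})$. We replace $F'$ by a simpler function $G$ of the same sign. If $\theta=0$, then $D(z)=ze^{-z}$. Taking logarithms of the two terms gives
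\[
G(\gamma)=\ln(k\eta/\xi)-\gamma(\xi+\eta)+he^{\gamma\xi}-he^{-\gamma\eta}.
\]
If $\theta>0$, put $s=1/(1+\theta)$. Then $D(z)^{-\theta s}=z^{-\theta s}+\theta z^{s}$, and we take
\begin{align*}
G(\gamma)&=\bigl(\xi D(he^{\gamma\xi})\bigr)^{-\theta s}-\bigl(k\eta D(he^{-\gamma\eta})\bigr)^{-\theta s}\\
&=c_1e^{-\theta\xi s\gamma}+c_2e^{\xi s\gamma}-c_3e^{\theta\eta s\gamma}-c_4e^{-\eta s\gamma},
\end{align*}
where $c_1,\dots,c_4>0$. There are three cases.

\emph{Case 1: $\eta>\theta\xi$, which includes $\theta=0$.} Here $G$ has at most three zeros, counted with multiplicity. For $\theta=0$ this is because $G'''>0$, and for $\theta>0$ it is the rule of signs. Also $G<0$ near $-\infty$, where the term with the smallest exponent dominates. So $F$ first falls below its limit $1$, and later it reaches $F(0)=k\ge1$. Hence $G$ has a zero $\gamma_0<0$. The zeros $\gamma_0<\gamma_1<\gamma_2$ are therefore simple, and there are no others. The signs of $G$ on the four intervals they determine are $-,+,-,+$, as required.

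\emph{Case 2: $\eta\le\theta\xi$ and $\theta\eta<\xi$.} Now $-\theta\xi\le-\eta<\theta\eta<\xi$. In this order the coefficients have signs $+,-,-,+$, with the first two terms merged if their exponents coincide. So $G$ has at most two zeros, counted with multiplicity, and it is positive near $+\infty$. The zeros are $\gamma_1$ and $\gamma_2$, both simple, and the signs of $G$ are $+,-,+$, as required.

\emph{Case 3: $\eta\le\theta\xi$ and $\theta\eta\ge\xi$.} Since $\theta\le1$, this forces $\theta=1$ and $\xi=\eta$. Then $G$ is a combination of two exponentials and has two zeros, so it vanishes identically. Thus $F$ is constant, which gives $F=k=1$. This is the permitted case of equality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}

\begin{proof}
Let $\theta$ and $f$ be as in the definition of regularity. Put $a=r/k\le1$ and $z_0=\Psi^{-1}(a)\ge0$.

We first rescale probabilities by $a$. The function $\Psi$ satisfies
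\[
\Psi(v)\Psi(z)=\Psi\bigl(v+(1+\theta v)z\bigr)\qquad(v,z\ge0).
\]
Put $\lambda=1+\theta z_0$. Applying this identity with $v=z_0$ and then with $v=f(z_0)$, we obtain
\begin{equation}\label{eq:rescale}
w\bigl(a\Psi(z)\bigr)=w(a)\,\Psi(u(z)),\qquad\text{where}\qquad u(z)=\frac{f(z_0+\lambda z)-f(z_0)}{1+\theta f(z_0)} .
\end{equation}

Next we bound $u$ by a power function. Its relative curvature is
\[
C_u(z)=-\frac{zu''(z)}{u'(z)}=\frac{\lambda z}{z_0+\lambda z}\,C_f(z_0+\lambda z).
\]
This is positive and nondecreasing, and it is strictly increasing if $z_0>0$. Since $u$ is continuous at zero and $u(0)=0$,
\[
\frac{u(z)}{zu'(z)}=\int_0^1\frac{u'(sz)}{u'(z)}\,ds=\int_0^1\exp\Bigl(\int_s^1\frac{C_u(tz)}{t}\,dt\Bigr)ds .
\]
The right side exceeds one and is nondecreasing in $z$, strictly so if $z_0>0$. Hence $\ln u$ is a concave function of $\ln z$, with all slopes in $(0,1)$. Let $h=\Psi^{-1}(k/(k+1))$, let $\gamma\in(0,1)$ be the slope at $z=h$, and put $\mu=u(h)/h$. The tangent line gives
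\begin{equation}\label{eq:tangent}
u(z)\le\mu h\,(z/h)^\gamma ,
\end{equation}
with strict inequality when $z_0>0$ and $z\ne h$.

Since $0<\delta<r/(k+1)<p<a$, we can write $\delta=a\Psi(x)$ and $p=a\Psi(y)$ with $x>h>y>0$. The equation $\delta+kp=ka$ becomes $\Psi(x)+k\Psi(y)=k$. Put $X=h(x/h)^\gamma$ and $Y=h(y/h)^\gamma$. By~\eqref{eq:rescale}, \eqref{eq:tangent} and Lemma~\ref{lem:power},
\begin{equation}\label{eq:chain}
\frac{w(\delta)+kw(p)}{w(a)}\ge\Psi(\mu X)+k\Psi(\mu Y),\qquad \Psi(X)+k\Psi(Y)\ge k .
\end{equation}

If $\mu<1$, then $\Psi(\mu X)>\Psi(X)$ and $\Psi(\mu Y)>\Psi(Y)$. So $w(\delta)+kw(p)>kw(a)=kw(r/k)$.

If $\mu=1$, the same conclusion holds unless both inequalities in~\eqref{eq:chain} are equalities. That would require $z_0=0$ and $\theta=k=1$. But then $u=f$ and $h=1$, so $\mu=1$ would give $f(1)=1$. This says that $w(1/2)=1/2$, which regularity excludes when $\theta=1$.

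If $\mu>1$, consider $H(v)=\Psi(\mu\Psi^{-1}(v))$ on $(0,1]$. For $\theta=0$ we have $H(v)=v^\mu$. For $\theta>0$ we have
\[
H'(v)=\mu\bigl(\mu-(\mu-1)v^\theta\bigr)^{-1-1/\theta}.
\]
In both cases $H$ is increasing and strictly convex. Since $X\ne Y$, Jensen's inequality and the second inequality in~\eqref{eq:chain} give
\[
\Psi(\mu X)+k\Psi(\mu Y)=H(\Psi(X))+kH(\Psi(Y))>(k+1)H\Bigl(\frac k{k+1}\Bigr)=(k+1)\Psi(u(h)).
\]
By~\eqref{eq:rescale}, $w(a)\Psi(u(h))=w(r/(k+1))$. So $w(\delta)+kw(p)>(k+1)w(r/(k+1))$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priorities}}

\begin{proof}
Scale the priorities to lie in $[1,T]$. All constants below depend only on $w$ and $T$. Suppose that a minimizer has $p_i=\delta\in(0,\ell)$. No other coordinate lies in $(0,\ell)$, since the cost would be strictly concave along transfers between the two. Let $J$ be the set of other people with positive probability, and put $k=|J|$. Then $p_j\ge\ell$ for $j\in J$, and $k>r-1$. It suffices to reach a contradiction for large $k$.

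Since $w'(1-)=\infty$, no $p_j$ equals one: otherwise a small transfer from $j$ to $i$ would lower the cost. The first-order conditions therefore give
\[
t_jw'(p_j)=t_iw'(\delta)=:\nu\qquad(j\in J).
\]

We first bound $\nu$. For $k>1/\ell$, we may raise $p_i$ to one and subtract $\epsilon=(1-\delta)/k$ from each $p_j$ with $j\in J$. This cannot lower the cost, so
\[
\sum_{j\in J}t_j\,[w(p_j)-w(p_j-\epsilon)]\le t_i(1-w(\delta))\le T .
\]
By the mean value theorem, there are $j\in J$ and $\zeta\in(p_j-1/k,p_j)$ with $w'(\zeta)\le T/(1-\ell)$. Hence $\zeta\le1-2\epsilon_0$ for a constant $\epsilon_0>0$. For $k>1/\epsilon_0$, we get $\ell\le p_j\le1-\epsilon_0$, and so $\nu\le Tw'(1-\epsilon_0)$. Since $w'$ tends to $\infty$ at both endpoints, $\delta$ and all the $p_j$ with $j\in J$ lie in $[2\epsilon_1,1-2\epsilon_1]$ for a constant $\epsilon_1>0$.

Now, for $k>1/\epsilon_1$, set $p_i$ to zero and add $\delta/k$ to each $p_j$ with $j\in J$. Let $\omega$ be the modulus of continuity of $w'$ on $[\epsilon_1,1-\epsilon_1]$. The cost changes by at most
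\[
-t_iw(\delta)+\delta\nu+T\omega(1/k)=-t_i\,[w(\delta)-\delta w'(\delta)]+T\omega(1/k).
\]
By strict concavity and compactness, $w(x)-xw'(x)$ has a positive minimum on $[2\epsilon_1,\ell]$. So the change is negative for large $k$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

\begin{proof}
For $r=1$, the only two-tier allocations are $(1,0,\dots,0)$ and $(1/n,\dots,1/n)$. As $\alpha\to0$, their values tend to $1$ and $n/e$ respectively. Put $\epsilon=\exp(-1/\alpha^2)$. Then $w(\epsilon)=\exp(-\alpha^{-2\alpha})\to1/e$. Also $w(1-(n-1)\epsilon)\to1$, because
\[
\bigl(-\ln(1-(n-1)\epsilon)\bigr)^\alpha\sim e^{-1/\alpha}\to0 .
\]
So the value of $(1-(n-1)\epsilon,\epsilon,\dots,\epsilon)$ tends to $1+(n-1)/e$, which exceeds both $1$ and $n/e$.
\end{proof}

\end{document}
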